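\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\ReLU}{\mathrm{ReLU}}

\title{Score Approximation on Arbitrary Low-Dimensional Structures:\\ A Short Proof by Moment Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mu et al.\ recently showed that ReLU networks approximate the diffusion score of every compactly supported distribution in $\R^n$, at a cost determined by the covering numbers of the support. Their proof uses clamped local Taylor expansions, a new regularity theory for measures, and a separate geometric analysis for data on manifolds. We give a short, elementary proof of the full theorem. Carath\'eodory's theorem replaces the distribution by finitely many atoms with the same local moments. A Gaussian integral, a nearest-neighbor estimate and the Cauchy--Schwarz inequality bound the resulting change in the score. The denoiser of the atomic distribution is a softmax average, which a ReLU network evaluates by long division. The argument also gives a smaller network, and it yields the improved bound for manifolds without any manifold assumption.
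\end{abstract}

\section{Introduction}
A diffusion model generates data using a neural network that estimates the score of the noised data distribution \citep{song}. A basic question is how large this network must be. For distributions with singularities, sharp edges or fractal supports, the answer cannot rest on the smoothness of a density. \citet{mu} gave an answer that assumes only a compact support covered by $C_Pr^{-d}$ balls at each radius $r<1$. For an order $M$ of the user's choice, the width of their network grows like $\epsilon^{-d/(M+1)}$ in the target error $\epsilon$, up to logarithms.

Their proof is long because it estimates the error point by point. A Taylor expansion on one small ball is inaccurate far from that ball, so a distant ball with large mass could corrupt the approximation. To exclude this, they clamp the expansions, introduce exponential Ahlfors (EA) regularity, prove by a Vitali argument that most points are EA regular, and treat near and far balls separately. Curvature estimates and a division of the time interval are then needed to remove the ambient dimension from the radius when the data lie on a manifold.

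The theorem itself only asks for a mean squared error. We approximate the data by another probability measure and estimate this error directly, so none of those steps is needed. Our contributions are as follows.
\begin{itemize}
\item We show that matching $M$ moments on each cell of radius $r$ changes the score at time $t$ by $\cO\big(\Lambda t^{-1/2}(6r/\sqrt t)^{M+1}\big)$ in $L^2$, where $\Lambda^2$ is essentially the metric entropy of the support. The masses of the cells enter only through the fact that they sum to one.
\item We implement the denoiser of any $N$-atom distribution with width $\cO(N)$ and logarithmic depth. A single constant-width module performs every operation that is not piecewise linear.
\item We deduce both parts of Theorem 1 of \citet{mu}, with the explicit radius and logarithmic factors given in their appendix. The general case and the manifold case have the same proof.
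\end{itemize}

\section{Background and Related Work}
We use the variance exploding scheme: $p_t$ is the density of $Y+\sqrt tZ$, where $Y\sim p_0$ and $Z\sim\mathcal N(0,I_n)$ are independent. The \textit{denoiser} of a compactly supported probability measure $\mu$ is its posterior mean,
$$m_\mu(x,t)=\frac{\int y\,e^{-|x-y|^2/2t}\,d\mu(y)}{\int e^{-|x-y|^2/2t}\,d\mu(y)}.$$
Differentiating $p_t$ gives $\nabla\log p_t(x)=(m_{p_0}(x,t)-x)/t$. In the data-prediction formulation, a network $s_\theta$ estimates the score by $(s_\theta(x,t)-x)/t$. Its mean squared error is therefore
\begin{equation}\label{mse}
\mathrm{MSE}(t)=\E_{x\sim p_t}\Big|\nabla\log p_t(x)-\frac{s_\theta(x,t)-x}{t}\Big|^2=\frac1{t^2}\big\|m_{p_0}(\cdot,t)-s_\theta(\cdot,t)\big\|^2_{L^2(p_t)}.
\end{equation}

Throughout, $|\cdot|$ is the Euclidean norm, $\|V\|_k=(\E|V|^k)^{1/k}$, balls are closed, and $\varphi$ is the standard Gaussian density on $\R^n$. Networks are fully connected ReLU networks, and the width is the size of the largest hidden layer. As in \citet{mu}, the weights are unrestricted. Constants in $\cO(\cdot)$ are absolute, while $\tilde\cO(\cdot)$ also hides logarithms.

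\subsection{Prior Theoretical Guarantees}
Three questions studied in earlier work bear on our proof.
\begin{enumerate}
\item How large a network is needed to approximate a score?
\item How well does a finite Gaussian mixture approximate a general one?
\item How accurately can low-dimensional data be denoised?
\end{enumerate}

On Question 1, \citet{manifold} treat H\"older densities on manifolds of positive reach. \citet{mu} allow arbitrary compactly supported distributions, and theirs is the only previous proof of that theorem known to us. We keep their first step, which cuts the distribution into small cells and retains $M$ moments of each. Table \ref{comparison} compares the conclusions. Our network uses three known devices: bit extraction \citep{bartlett,safran}, digit-by-digit evaluation of the exponential \citep{muller}, and the median of three shifted copies, with which \citet{lu} remove exceptional inputs.

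On Question 2, cubature with positive weights goes back to \citet{tchakaloff}, and moment matching by Carath\'eodory's theorem is standard for Gaussian mixtures \citep{ghosal,zhang,saha}. The closest argument to ours is that of \citet{ma}. In one dimension, they match moments cell by cell, bound each $\chi^2$-divergence, and sum by convexity. The lower bound on a centered mixture by Jensen's inequality comes from \citet[Lemma 9]{wuyang}, and the case $k=2$ of our identity (\ref{gauss}) is the usual second-moment calculation of \citet{ingster}.

The score error is not an $f$-divergence, so convexity does not apply to it directly. In empirical Bayes theory it is bounded through the Hellinger distance, either after regularizing the denoiser \citep{jiang,saha} or, in one dimension, with constants depending on the support or tails \citep{chenwu}. Like \citet{chenwu}, we split the error into a density term and a gradient term. We do so around the mean of each cell, which keeps the diameter of the support out of the estimate.

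On Question 3, \citet{liyan} and \citet{huang} control the spread of the posterior by the metric entropy of the support. We need a fourth-moment bound of this known type, and we prove it by the textbook basic inequality for least squares.

\begin{table}[h]
\centering
\small
\caption{Comparison with \citet{mu}. In each column $P=C_Pr^{-d}$ for the radius $r$ used there.}
\label{comparison}
\begin{tabular}{l|c|c}
\toprule
&This paper&\citet{mu}\\
\midrule
Squared concentration parameter&$1+\log C_P+\frac d2\log\frac1{t_0}$&$\cO\big(n+\log\frac{C_PR}{\epsilon t_0}+d\log\frac1{t_0}\big)$\\
Needed to drop the term $n$&Nothing&Manifold of positive reach, small $t_0$\\
Width&$\cO\big(P\binom{n+M}{M}\big)$&$\tilde\cO(P(n^M+d^2))$\\
Depth&$\tilde\cO(M+d)$&$\tilde\cO(M^2+d)$\\
Orders and times&$M\ge1$, $t\ge t_0$&$1\le M\le\sqrt n$, $t_0\le t\le T$\\
Mean squared error&$4\epsilon^2$&$6\epsilon^2$, or $7\epsilon^2$ on manifolds\\
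\bottomrule
\end{tabular}
\end{table}

\section{Main Results}
This section states three theorems and explains the ideas behind them. The appendices contain complete proofs. We begin with the approximation theorem.

\begin{theorem}\label{thm:main}
Let $p_0$ be a probability distribution on $\R^n$ whose support is compact with diameter at most $R$, where $R\ge1$. Suppose that for every $0<r<1$ the support can be covered by at most $C_Pr^{-d}$ balls of radius $r$. Given $\epsilon,t_0\in(0,1/4]$ and an integer $M\ge1$, set
$$\Lambda=\sqrt{1+\log\big(C_Pt_0^{-d/2}\big)},\qquad r_*=\frac{\sqrt{t_0}}{6}\min\Big\{1,\Big(\frac{\epsilon\sqrt{t_0\,M!}}{30\Lambda}\Big)^{\frac1{M+1}}\Big\}.$$
Let $0<r\le r_*$ and $N=C_Pr^{-d}\binom{n+M}{M}$. There is a ReLU network $s_\theta(x,t)$ of width and depth
$$W=\cO(N),\qquad D=\cO\Big(\log\frac{NR}{\epsilon t_0}\Big)$$
such that $\mathrm{MSE}(t)\le4\epsilon^2$ for every $t\ge t_0$.
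\end{theorem}

\citet{mu} use a radius $r_\lambda$ of order $(\sqrt{t_0}/\lambda)^{\frac{M+2}{M+1}}\epsilon^{\frac1{M+1}}$. Their concentration parameter $\lambda$ is at least $\sqrt n$ in general, and is replaced by a parameter $\lambda_\cM\ge\sqrt{d'}$ on a $d'$-dimensional manifold $\cM$. Appendix \ref{app:main} checks that both radii are admissible in Theorem \ref{thm:main}.

\begin{corollary}[Theorem 1 of \citealp{mu}]\label{cor}
Under the hypotheses of either part of that theorem, let $r$ be the radius prescribed there and let $P=C_Pr^{-d}$. There is a ReLU network with $\mathrm{MSE}(t)\le4\epsilon^2$ for all $t\ge t_0$ and
$$W=\cO\Big(P\binom{n+M}{M}\Big)=\cO(Pn^M),\qquad D=\cO\Big(M\log n+\log\frac{PR}{\epsilon t_0}\Big)=\tilde\cO(M+d).$$
\end{corollary}

The same check shows that $r_*\ge\lambda r_\lambda$. Taking $r=r_*$ thus reduces the bound on the number of cells by a further factor of at least $n^{d/2}$ in the general case.

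Theorem \ref{thm:main} has two ingredients. Theorem \ref{thm:disc} replaces $p_0$ by an atomic measure, and Theorem \ref{thm:relu} implements the denoiser of that measure.

\subsection{Theorem 2: Discretization by Moment Matching}
Write $p_0=\sum_iw_i\mu_i$, with each $\mu_i$ supported in a ball of radius $r$. Replace $\mu_i$ by a probability measure $\nu_i$ with at most $\binom{n+M}{M}$ atoms and the same moments up to degree $M$, and put $\nu=\sum_iw_i\nu_i$. At $t=1$, the definition of the denoiser gives
\begin{equation}\label{key}
p_1(x)\big(m_{p_0}(x,1)-m_\nu(x,1)\big)=\sum_iw_i\int\big(y-m_\nu(x,1)\big)\varphi(x-y)\,d(\mu_i-\nu_i)(y),
\end{equation}
because the integrand has integral zero against $\nu$. By Cauchy--Schwarz, the mean squared error is at most a $w_i$-weighted average of errors of single cells. Each cell is then measured against its own Gaussian smoothing, so the masses of different cells are never compared.

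Two estimates remain. Moment matching makes the smoothing of $\mu_i-\nu_i$ small (Lemma \ref{lem:cell}). The factor $y-m_\nu(x,1)$ is a denoising error, and is controlled by the metric entropy (Lemma \ref{lem:denoise}). Neither estimate involves $n$.

\begin{theorem}\label{thm:disc}
Let $M\ge1$ and $0<6r\le\sqrt{t_0}$. Suppose that $\supp(p_0)$ can be covered by $P$ balls of radius $r$, and also by $K$ balls of radius $\sqrt{t_0}$. There is a probability measure $\nu$ supported on at most $P\binom{n+M}{M}$ points of $\supp(p_0)$ such that, for every $t\ge t_0$,
$$\big\|m_{p_0}(\cdot,t)-m_\nu(\cdot,t)\big\|_{L^2(p_t)}\le30\sqrt{\frac{t\,(1+\log K)}{M!}}\,\Big(\frac{6r}{\sqrt t}\Big)^{M+1}.$$
\end{theorem}

\subsection{Theorem 3: Realization by a ReLU Network}
For $\nu=\sum_{j=1}^N\alpha_j\delta_{z_j}$ with all $\alpha_j>0$, the common factor $e^{-|x|^2/2t}$ cancels from the denoiser, leaving
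\begin{equation}\label{softmax}
m_\nu(x,t)=\frac{\sum_jz_je^{\ell_j/t}}{\sum_je^{\ell_j/t}},\qquad \ell_j=\langle x,z_j\rangle-\tfrac12|z_j|^2+t\log\alpha_j.
\end{equation}
Each $\ell_j$ is affine in $(x,t)$. After subtracting the largest of them, we only need a module for $(u,S)\mapsto e^{-u/S}$. Long division of $u$ by $S$ produces the binary digits of the exponent, and each nonzero digit multiplies the answer by a fixed constant. The same module performs the final normalization, since $(1-e^{-\tau u/S})/\tau\approx u/S$ for small $\tau$.

\begin{theorem}\label{thm:relu}
Let $\nu$ be a probability measure on $N$ points of $\R^n$ with pairwise distances at most $R$, and let $\eta,t_0\in(0,1/4]$. There is a ReLU network $s_\theta$ of width $\cO(N)$ and depth $\cO(\log(N/\eta))$ such that
$$|s_\theta(x,t)-m_\nu(x,t)|\le R\eta\qquad\text{for all }x\in\R^n,\ t\ge t_0.$$
\end{theorem}

\section{Conclusion}
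Score approximation for arbitrary compactly supported distributions reduces to local cubature followed by one softmax. The radius of the cells depends on the data only through covering numbers, and the ambient dimension enters the width only through the $\binom{n+M}{M}$ atoms per cell.

Our discretization bound is an $L^2$ statement. It does not recover the auxiliary pointwise estimates of \citet{mu}, or their moment bounds for derivatives of the score. We also do not address their question of whether the growth of the network as $t_0\to0$ is necessary.

\appendix

\section{Proof of Theorem 1 and Corollary 1}\label{app:main}
\subsection{Proof of Theorem 1}
Apply Theorem \ref{thm:disc} with $P\le C_Pr^{-d}$ and $K\le C_Pt_0^{-d/2}$. The resulting measure $\nu$ has at most $N$ atoms. Since $r\le r_*$, for all $t\ge t_0$ we have
$$\frac1t\big\|m_{p_0}(\cdot,t)-m_\nu(\cdot,t)\big\|_{L^2(p_t)}\le\frac{30\Lambda}{\sqrt{t_0\,M!}}\Big(\frac{6r}{\sqrt{t_0}}\Big)^{M+1}\le\epsilon.$$
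Theorem \ref{thm:relu} with $\eta=\epsilon t_0/R$ gives a network of the stated size with $|s_\theta-m_\nu|/t\le\epsilon$. By (\ref{mse}) and the triangle inequality, $\mathrm{MSE}(t)\le4\epsilon^2$. \qed

\subsection{Proof of Corollary 1 (General and Manifold Cases)}
We only have to compare parameters with the detailed statement in Appendix A of \citet{mu}. There $n\ge25$, $R>3$, $\epsilon,t_0<1/4$, and the radius is
$$r_\lambda=\min\Big\{\frac{\sqrt{t_0}}{50\lambda},\ \frac{\sqrt{t_0}}{11\lambda}\Big(\frac{\epsilon\sqrt{t_0}\,M^{M/4}}{36\lambda}\Big)^{\frac1{M+1}}\Big\}.$$
In both cases their concentration parameter satisfies
$$\lambda\ge2+\sqrt{A+\tfrac17\log C_P+\tfrac37\log\tfrac1\epsilon+\tfrac27\log(2R)+\tfrac1{14}\log n+\tfrac{d+6}{14}\log\tfrac1{t_0}},$$
where $A=\frac{15}{14}n$ in general and $A=d'+\frac17\log(6C_\cM)$ on a manifold. By definition, $C_\cM(1+\rho/r)^{d'}$ bounds the number of centers of an $r$-cover of $\cM$ within distance $\rho$ of any point of $\cM$. Taking $\rho=r$ gives $C_\cM\ge2^{-d'}$, so $A\ge0$ in both cases.

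Hence $\lambda^2\ge4+(\Lambda^2-1)/7$, and in particular $\lambda\ge\max\{2,\Lambda/3\}$. Now $6\lambda r_\lambda\le\sqrt{t_0}$, and $M^{M/2}\le M!$ gives
$$\Big(\frac{6\lambda r_\lambda}{\sqrt{t_0}}\Big)^{M+1}\le\Big(\frac6{11}\Big)^2\,\frac{\epsilon\sqrt{t_0\,M!}}{12\Lambda}\le\frac{\epsilon\sqrt{t_0\,M!}}{30\Lambda}.$$
Thus $\lambda r_\lambda\le r_*$, and Theorem \ref{thm:main} applies with $r=r_\lambda$. The sizes in the corollary follow from
$$\binom{n+M}{M}=\prod_{k=1}^M\Big(1+\frac nk\Big)\le\min\Big\{2n^M,\frac{(n+M)^M}{M!}\Big\}.$$
They also lie within the detailed bounds of \citet{mu}, which for a parameter $\omega\ge R/t_0$ are
\begin{align*}
W&=\cO\Big(P\Big(\frac{(n+M)^M}{(M-1)!}\log\frac{n\omega(M+1)}{\epsilon}+\log^2\frac{P\omega}{\epsilon}\Big)\Big),\\
D&=\cO\Big(M\log\frac{M+1}{\epsilon}+M^2\log(n\omega)+\log\frac{P\omega}{\epsilon}\log\log\frac{P\omega}{\epsilon}\Big).
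\end{align*}
This proves both parts of their theorem. \qed

\section{Proof of Theorem 2}
\subsection{Proof Step 1: Choosing the Atoms}
Let $F_1,\dots,F_P$ be the intersections of $\supp(p_0)$ with the covering balls of radius $r$. Partition the support into Borel cells, the $i$th contained in $F_i$, and discard cells of mass zero. This gives $p_0=\sum_iw_i\mu_i$, where $\sum_iw_i=1$ and $\mu_i$ is a probability measure on the compact set $F_i$.

Let $\Phi(y)$ be the vector of the $\binom{n+M}{M}-1$ monomials in $y$ of degrees $1,\dots,M$. The mean $\int\Phi\,d\mu_i$ lies in the convex hull of the compact set $\Phi(F_i)$. Carath\'eodory's theorem states that a point in the convex hull of a subset of $\R^k$ is a convex combination of at most $k+1$ points of that subset. So some probability measure $\nu_i$ on at most $\binom{n+M}{M}$ points of $F_i$ has the same moments as $\mu_i$ up to degree $M$. Put $\nu=\sum_iw_i\nu_i$. This measure does not depend on $t$.

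\subsection{Proof Step 2: A Single Cell}
\begin{lemma}\label{lem:cell}
Let $\mu,\mu'$ be probability measures on a compact set of diameter at most $\rho\le1/3$. Suppose that their moments agree up to degree $M\ge1$, and let $c$ be their common mean. Define
$$f=\mu*\varphi,\qquad g=\mu'*\varphi,\qquad a=f-g,\qquad b(x)=\int(y-c)\varphi(x-y)\,d(\mu-\mu')(y).$$
Then, with $\gamma=2(3\rho)^{M+1}/\sqrt{M!}$,
$$\int\frac{|b|^2}{f}\,dx\le\gamma^2,\qquad\int\frac{a^4}{f^2g}\,dx\le\gamma^4.$$
\end{lemma}

\begin{proof}
Translate so that $c=0$. Both measures are then supported in $B(0,\rho)$. Since $\varphi(x-y)=\varphi(x)e^{\langle x,y\rangle-|y|^2/2}$, Jensen's inequality gives $f,g\ge e^{-\rho^2/2}\varphi$, and the Gaussian moment generating function gives
\begin{equation}\label{gauss}
\int\frac{\varphi(x-y_1)\cdots\varphi(x-y_k)}{\varphi(x)^{k-1}}\,dx=e^{Q_k},\qquad Q_k=\sum_{1\le j<l\le k}\langle y_j,y_l\rangle.
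\end{equation}
Let $\xi=\mu-\mu'$. The signed measure $\xi^{\otimes k}$ has total variation norm at most $2^k$. It annihilates every polynomial in $(y_1,\dots,y_k)$ of degree less than $k(M+1)$, because each monomial has degree at most $M$ in some $y_j$.

Expand $|b|^2$ and $a^4$ as multiple integrals and apply (\ref{gauss}). As $Q_k$ is quadratic, we may delete the first $J$ terms of the exponential series, with $J=M$ in the first line below and $J=2M+2$ in the second. The remainder of the series is at most $e^{|Q_k|}|Q_k|^J/J!$ in absolute value, and $|Q_k|\le\binom k2\rho^2$. Therefore
\begin{align*}
\int\frac{|b|^2}{f}&\le e^{\rho^2/2}\int\frac{|b|^2}{\varphi}=e^{\rho^2/2}\int Q_2e^{Q_2}\,d\xi^{\otimes2}\le4e^{3\rho^2/2}\,\frac{\rho^{2M+2}}{M!},\\
\int\frac{a^4}{f^2g}&\le e^{3\rho^2/2}\int\frac{a^4}{\varphi^3}=e^{3\rho^2/2}\int e^{Q_4}\,d\xi^{\otimes4}\le16e^{15\rho^2/2}\,\frac{(6\rho^2)^{2M+2}}{(2M+2)!}.
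\end{align*}
Both claims follow from $e^{15\rho^2/2}\le e\le(9/6)^{2M+2}$ and $(2M+2)!\ge(M!)^2$.
\end{proof}

\subsection{Proof Step 3: The Denoising Error}
\begin{lemma}\label{lem:denoise}
Let $Y$ take values in a union of $K$ unit balls, and let $X=Y+Z$ with $Z\sim\mathcal N(0,I_n)$ independent of $Y$. Then $\|Y-\E[Y|X]\|_4\le13\sqrt{1+\log K}$.
\end{lemma}

\begin{proof}
Let $\hat o$ be the center nearest to $X$, with ties broken in a fixed order. Condition on $Y$ and fix a center $o$ with $|Y-o|\le1$. Let $G$ be the maximum of $|\langle Z,o'-o\rangle|/|o'-o|$ over the centers $o'\ne o$, or zero if there are none. Expanding $|X-\hat o|^2\le|X-o|^2$ gives
$$|\hat o-o|^2\le2\langle X-o,\hat o-o\rangle\le2(1+G)\,|\hat o-o|,$$
so $|Y-\hat o|\le3+2G$.

A standard normal variable exceeds $u\ge0$ in absolute value with probability at most $e^{-u^2/2}$. A union bound yields $\mathbb P(G^2>2\log K+2s)\le e^{-s}$ for $s\ge0$. Comparison with an exponential variable gives $\|G\|_4^2\le2\log K+2\sqrt2\le3(1+\log K)$. Finally, $\hat o$ is a function of $X$ and conditional expectation contracts $L^4$, so
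\[
\|Y-\E[Y|X]\|_4=\big\|(Y-\hat o)-\E[Y-\hat o\,|X]\big\|_4\le2\|Y-\hat o\|_4\le(6+4\sqrt3)\sqrt{1+\log K}.\qedhere
\]
\end{proof}

\subsection{Proof Step 4: Summing over the Cells}
Fix $t\ge t_0$ and divide all lengths by $\sqrt t$, keeping the same names for the measures. The noise now has unit variance, each $F_i$ has diameter at most $\rho=2r/\sqrt t\le1/3$, and the support is covered by $K$ unit balls. Apply Lemma \ref{lem:cell} to each pair $(\mu_i,\nu_i)$, and denote the associated objects by $c_i,f_i,g_i,a_i,b_i$. Write $p=\sum_iw_if_i$ for the noised data density and omit the time argument. Identity (\ref{key}) becomes
$$p\,(m_{p_0}-m_\nu)=\sum_iw_ib_i+\sum_iw_i(c_i-m_\nu)a_i.$$
For any vectors $v_i$, Cauchy--Schwarz gives $|\sum_iw_iv_i|^2/p\le\sum_iw_i|v_i|^2/f_i$. We apply this to each of the two sums, and then use Cauchy--Schwarz jointly in $(i,x)$:
\begin{align*}
\|m_{p_0}-m_\nu\|_{L^2(p)}&\le\Big(\sum_iw_i\int\frac{|b_i|^2}{f_i}\Big)^{1/2}+\Big(\sum_iw_i\int|c_i-m_\nu|^2\,\frac{a_i^2}{f_i}\Big)^{1/2}\\
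&\le\gamma+\Big(\sum_iw_i\int\frac{a_i^4}{f_i^2g_i}\Big)^{1/4}\Big(\sum_iw_i\int|c_i-m_\nu|^4g_i\Big)^{1/4}\\
&\le\gamma+\gamma\,\|c_I-m_\nu(X)\|_4.
\end{align*}
In the last line $\mathbb P(I=i)=w_i$, the variable $Y$ has law $\nu_I$ given $I$, and $X=Y+Z$ with independent standard Gaussian $Z$. Thus $Y\sim\nu$, $m_\nu(X)=\E[Y|X]$ and $|c_I-Y|\le1/3$. By Lemma \ref{lem:denoise},
$$\|m_{p_0}-m_\nu\|_{L^2(p)}\le\gamma\Big(\frac43+13\sqrt{1+\log K}\Big)\le30\sqrt{\frac{1+\log K}{M!}}\,(3\rho)^{M+1}.$$
Returning to the original units multiplies this bound by $\sqrt t$, which proves the theorem. \qed

\section{Proof of Theorem 3}
A ReLU network can carry a value through a layer as $u=\ReLU(u)-\ReLU(-u)$. It computes $\max\{u,v\}=u+\ReLU(v-u)$ exactly with constant size. The same holds for the minimum of two numbers, and for the median of three, which is $\max\{\min\{u,v\},\min\{\max\{u,v\},w\}\}$.

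\subsection{Proof Step 1: Exponentials by Long Division}
\begin{lemma}\label{lem:exp}
For $\delta,t_0\in(0,1/4]$, there is a ReLU network $\Psi$ with values in $[0,1]$, of width $\cO(1)$ and depth $\cO(\log(1/\delta))$, such that $|\Psi(u,S)-e^{-u/S}|\le\delta$ whenever $u\ge0$ and $S\ge t_0$.
\end{lemma}

\begin{proof}
Let $q$ be the input ratio $u/S$. Let $L$ be the least positive integer with $(2^L-1)\delta\ge\log(1/\delta)$, so that $L=\cO(\log(1/\delta))$. Start from $v=1$ and, for $\beta=2^{L-1}\delta,\dots,2\delta,\delta$ in turn, perform the step
\begin{equation}\label{step}
\text{if }u>\beta S,\text{ replace }(u,v)\text{ by }(u-\beta S,\ e^{-\beta}v).
\end{equation}
Every step preserves $u\ge0$ and $ve^{-u/S}=e^{-q}$. If $q\le2^L\delta$, then by induction $u/S\le\beta$ after each step, so $u/S\le\delta$ at the end. Otherwise every step subtracts, and $v=e^{-(2^L-1)\delta}\le\delta$ at the end. In both cases
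\begin{equation}\label{final}
0\le v-e^{-q}\le\delta.
\end{equation}

We implement (\ref{step}) by the constant-size ReLU block
$$h=\frac{3\cdot2^L}{\delta t_0}\,\ReLU(u-\beta S),\qquad u\leftarrow u-\min\{\beta S,h\},\qquad v\leftarrow\max\{e^{-\beta}v,\ v-h\},$$
which always keeps $v\in[0,1]$. It agrees with (\ref{step}) when $u/S\le\beta$, since then $h=0$. It also agrees when $u/S\ge\beta+\delta/3$, since then $h\ge\max\{\beta S,1\}$. As long as the earlier steps were exact, $u/S-\beta$ differs from $q$ by a multiple of $\delta$. Hence all $L$ blocks are exact unless $q\in\delta\mathbb Z+(0,\delta/3)$.

At most one of $q$, $q+\delta/3$ and $q+2\delta/3$ lies in that set. Run three copies on the inputs $(u+j\delta S/3,S)$ for $j=0,1,2$, and let $\Psi$ be the median of their outputs. Each shift lowers $e^{-q}$ by an amount in $[0,\delta]$. By (\ref{final}), at least two outputs lie within $\delta$ of $e^{-q}$, and so does the median.
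\end{proof}

\subsection{Proof Step 2: Assembling the Network}
Write $m_\nu$ as in (\ref{softmax}), and put
$$u_j=\max_k\ell_k-\ell_j\ge0,\qquad e_j=e^{-u_j/t},\qquad S=\sum_je_j.$$
Then $m_\nu=z_1+\sum_j(e_j/S)(z_j-z_1)$. A binary tree of maxima computes all the $u_j$ exactly, with width $\cO(N)$ and depth $\cO(\log(2N))$. Set $\tau=\eta/(2N)$ and take $\Psi$ from Lemma \ref{lem:exp} with $\delta=\tau^2$. The rest of the network is
$$\hat e_j=\Psi(u_j,t),\qquad\hat S=\sum_j\hat e_j,\qquad\hat\pi_j=\frac{1-\Psi(\tau\hat e_j,\hat S)}{\tau},\qquad s_\theta=z_1+\sum_j\hat\pi_j(z_j-z_1).$$
Altogether the width is $\cO(N)$ and the depth is $\cO(\log(N/\eta))$.

For $t\ge t_0$ we have $|\hat e_j-e_j|\le\tau^2$. Some $u_j$ is zero, so $S\ge1$ and $\hat S\ge1-\tau^2\ge t_0$. Lemma \ref{lem:exp} therefore applies to the second use of $\Psi$ as well. Since $|(1-e^{-\tau q})/\tau-q|\le\tau/2$ for $q\in[0,1]$, we get $|\hat\pi_j-\hat e_j/\hat S|\le3\tau/2$. Moreover,
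$$\sum_j\Big|\frac{\hat e_j}{\hat S}-\frac{e_j}{S}\Big|\le\frac{|\hat S-S|+\sum_j|\hat e_j-e_j|}{S}\le2N\tau^2.$$
Adding these errors gives $\sum_j|\hat\pi_j-e_j/S|\le N\tau(\frac32+2\tau)\le\eta$. Since $|z_j-z_1|\le R$, we conclude that $|s_\theta-m_\nu|\le R\eta$. \qed

\end{document}
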